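# Distortion-Based Secrecy under Known Plaintext: Sharp Exponents for Gaussian Channels and Multimode Fiber

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is to be delivered losslessly over a Gaussian broadcast channel, such as a tapped multimode fiber (MMF), while the eavesdropper's distortion is kept high. We ask how much distortion remains when she already holds most of the plaintext. Each source symbol is withheld from her independently with probability $\tau$, at positions unknown to the sender. Let the rate be a fraction $1-\delta\ge 1/2$ of the largest reliable rate, and suppose that her signal-to-noise ratio (SNR) in her weakest mode is $\theta<1$ times the legitimate SNR. For a finite i.i.d. source and Hamming distortion, among other measures, we prove that the largest distortion that can be forced on a withheld symbol is
$$\max\{\delta^{\theta},\ \tau^{\theta/(1-\theta)}\}$$
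up to polylogarithmic factors. The converse covers all stochastic encoders. It rests on an inequality that exchanges SNR for side information about the source. One sequence of hybrid codes attains the law for all $\tau$ and all modal crosstalk simultaneously, given an upper bound on the eavesdropper's gain and a bound on $\theta$ below one.

## I. Introduction

A tap on a multimode fiber does not collect all modes equally well. Song, Soljanin, Cuff, Poor and Guan [1] showed how valuable this is when secrecy is measured by distortion. If the eavesdropper (Eve) is weaker than the legitimate receiver (Bob) in a single mode, then the sender (Alice) can force maximum distortion at every reliable rate. The margin by which Eve is weaker plays no role in that result.

Two scenarios are treated in [1]. In the first, Eve has only her channel output. In the second, described there as the worst case, she also learns the past source symbols. Known plaintext need not be a prefix, however. Eve may hold most entries of a file, scattered in a way that Alice cannot predict, and tap the fiber to obtain the rest. In the limit she knows every symbol except the one she is estimating, as the adversary of differential privacy does [5]. What is one weak mode worth against such an eavesdropper?

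We find that the margin now becomes an exponent. In the notation of the abstract, the optimal distortion is $\max\{\delta^\theta,\tau^{\theta/(1-\theta)}\}$ up to polylogarithmic factors. This holds for finite i.i.d. sources and every distortion measure for which each letter has a perfect reproduction but some two letters have none in common. Thus any fixed fraction of withheld symbols keeps a positive distortion all the way to capacity. If Eve knows all the other symbols, her distortion must vanish at capacity, but it does so as $\delta^\theta$. This is much larger than the $O(\delta)$ that the confidential message in the scheme of [1] can provide by itself.

Section II describes the model. Section III states and proves the bounds. Section IV applies them to fixed and random MMF channels, Section V evaluates the exponents, and Section VI lists what remains open.

## II. System Model

Logarithms are natural, $h$ is the binary entropy function, and $\mathcal{CN}(\mu,\Sigma)$ is a circularly symmetric complex Gaussian law. The Gaussian tail function $Q$ satisfies
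$$Q(\sqrt{2x})\ge \frac{e^{-x}}{4\sqrt{x+2}},\qquad x\ge0. \tag{1}$$
If $f,f'$ are the densities of $\mathcal{CN}(\mu,I)$ and $\mathcal{CN}(\mu',I)$, then
$$\int\sqrt{ff'}=e^{-\|\mu-\mu'\|^2/4},\qquad \int\min(f,f')=2Q\big(\|\mu-\mu'\|/\sqrt2\big). \tag{2}$$

### A. Source-Channel Coding Model with Known Plaintext

The source $S^k$ is i.i.d. with full support on an alphabet of size $q\ge2$. The distortion measure $d(s,t)\in[0,d_{\max}]$ has a finite reproduction alphabet. Throughout, we assume that $\min_t d(s,t)=0$ for every $s$, and that some pair of letters $s_0,s_1$ has
$$d_0\triangleq\min_t\,[d(s_0,t)+d(s_1,t)]>0. \tag{3}$$
Hamming distortion meets both conditions.

At rate $R$, a possibly stochastic encoder maps $S^k$, with $k=\lfloor nR\rfloor$, to the channel input $X^n$. Bob receives $Y^n$ and Eve receives $Z^n$. A sequence of codes is *reliable* if Bob's estimate satisfies $\mathbb P[\hat S^k\ne S^k]\to0$.

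Let $\mathcal I\subseteq\{1,\dots,k\}$ omit each index with probability $\tau$, independently of everything else. We write $S_{\mathcal I}$ for this set together with the source symbols in it. Eve knows the code and her channel, and her distortion is
$$D_n(\tau)=\frac1k\sum_{j=1}^k\min_{t_j}\mathbb E\big[d\big(S_j,t_j(Z^n,S_{\mathcal I\setminus\{j\}})\big)\big]. \tag{4}$$
For $\tau>0$, this is her expected distortion on a symbol given that it was withheld. The case $\tau=1$ is the first scenario of [1]. At $\tau=0$ she knows all the other symbols.

### B. MMF Channel Model

In the $M$-mode model of [1], Bob's channel matrix is a multiple of a unitary matrix, which he can undo. After normalization,
$$Y=\sqrt a\,X+N,\qquad Z=B^{1/2}X+N^e, \tag{5}$$
where $X\in\mathbb C^M$, the noises are i.i.d. $\mathcal{CN}(0,I)$, and
$$a=\mathrm{SNR},\qquad B=\mathrm{SNR}^e\,\Psi^{e\dagger}\Phi\Psi^e.$$
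The unitary matrix $\Psi^e$ is Eve's crosstalk, and $\Phi=\mathrm{diag}(\bar\phi_1,\dots,\bar\phi_M)\succ0$ is her mode-dependent loss (MDL). With probability one, the energy of $X^n$ in each mode must be at most $n$. The case $M=1$ is the ordinary complex Gaussian wiretap channel.

Let $b$ be the least eigenvalue of $B$, and put
$$\theta=\frac ba,\qquad C=M\log(1+a),\qquad R_0=\frac{C}{H(S)}.$$

**Definition 1.** $D^*(\delta,\tau)$ is the supremum of $\liminf_n D_n(\tau)$ over reliable sequences of rate $(1-\delta)R_0$. The codes may depend on $B$ and $\tau$.

## III. Theoretical Bounds

We first place the problem among earlier results. Schieler and Cuff [3] observed that maximum distortion can collapse once a few source symbols leak. They solved the causal problem for a noiseless channel with a shared key, and also treated some noncausal variants of it. For noisy channels with causal disclosure, inner bounds appear in [1], [2] and [4]. The outer bound of [2] limits distortion through the total equivocation. In general the equivocation stays positive at $R_0$, so that bound does not detect the decay studied here. We know of no earlier converse that does.

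Our code is a hybrid code in the sense of [6], a technique applied to distortion-based secrecy in [4]. Our converse uses the relation between mutual information and minimum mean-square error (I-MMSE) [7], which was applied to wiretap codes in [8]. Posterior replicas and interpolation toward a scalar Gaussian channel are familiar tools in Bayesian inference [9], [10]. The new step is to combine them with a Bhattacharyya bound so as to control the interpolation for every code.

Fix the source, $d$, $M$, $a$, and numbers $\theta_0\in(0,1)$ and $\beta>0$. Let $\mathcal B$ be the set of matrices $0\prec B\preceq\beta I$ with $\theta\le\theta_0$. The positive constants $c,c_0,c_1,\dots$ depend only on these data, and $c$ may change from line to line.

**Theorem 1.** *For $0<\delta\le1/2$, $0\le\tau\le1$ and $B\in\mathcal B$, let*
$$\epsilon=\max\{\delta,\tau^{1/(1-\theta)}\},\qquad L=\log\frac e\epsilon,\qquad \kappa=1+\frac1{2(1-\theta)}.$$
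*Then*
$$c_1\,\epsilon^\theta L^{-\kappa-M-4}\ \le\ D^*(\delta,\tau)\ \le\ c_2\,\epsilon^\theta L^{\kappa}. \tag{6}$$
*For each $\delta$, a single sequence of codes attains the lower bound for all $B\in\mathcal B$ and all $\tau$.*

**Remark.** The exponents can be understood as follows. Suppose that changing one source symbol moves the codeword by squared distance $4m/a$, along Eve's weakest direction. Bob then mistakes the symbol with probability about $e^{-m}$, and Eve with probability about $e^{-\theta m}$. Correcting Bob's errors takes a hash of about $e^{-m}$ nats per symbol. Alice can afford to encrypt the hash if $e^{-m}\lesssim\delta$. She can leave it unencrypted if it is too short to resolve Eve's uncertainty, that is, if $e^{-m}\lesssim\tau e^{-\theta m}$. The better option gives $e^{-m}\approx\epsilon$.

Sections III-A and III-B prove the converse. Sections III-C and III-D prove achievability.

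### A. Exchanging SNR for Side Information

In this subsection $A=(S^k,X^n)$ has any joint law with $X^n$ bounded. Let $\mathbf e_s$ be the standard basis vectors of $\mathbb C^q$. Consider the observation $O=(Y_\gamma,V_\lambda)$, where
$$Y_\gamma=\sqrt\gamma\,X^n+N^n,\qquad V_\lambda=\big(\sqrt{2\lambda}\,\mathbf e_{S_j}+N_j'\big)_{j\le k},$$
and all noises are independent and standard. Let $A'=(S'^k,X'^n)$ be drawn from the posterior of $A$ given $O$, conditionally independently of $A$. Define
$$F(\gamma,\lambda)=\frac1kH(S^k|O),\qquad \omega=\frac1k\sum_j\mathbb P[S_j\ne S_j'],\qquad \psi(x)=x\log\frac{eq}{x}.$$
The function $\psi$ is increasing and concave on $[0,1]$. Conditional independence and Fano's inequality give
$$kF(\gamma,\lambda)=H(S^k|O,S'^k)\le H(S^k|S'^k)\le k\psi(\omega). \tag{7}$$
The next lemma is an information form of the Bhattacharyya union bound.

**Lemma 1.**
$$\frac\gamma4\,\mathbb E\|X^n-X'^n\|^2+\lambda k\omega\ \le\ k\psi(\omega)+I(X^n;Y_\gamma|S^k).$$

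*Proof.* We show that $I(O;A'|A)$ lies between the two sides. By the chain rule,
$$I(O;A'|A)\le H(S'^k|S^k)+I(A,O;X'^n|S'^k).$$
The first term is at most $k\psi(\omega)$. In the second, $A$ can be dropped because it is independent of $A'$ given $O$. Since $(A',O)$ has the law of $(A,O)$, what remains is $I(O;X^n|S^k)=I(Y_\gamma;X^n|S^k)$.

For the lower bound, let $f(\cdot|A)$ and $f(\cdot|A,A')$ be the conditional densities of $O$. The joint law is symmetric in $A$ and $A'$, so
$$I(O;A'|A)=\mathbb E\log\frac{f(O|A,A')}{f(O|A)}=\mathbb E\log\frac{f(O|A,A')}{\sqrt{f(O|A)f(O|A')}}.$$
By Jensen's inequality given $(A,A')$, this is at least
$$-\mathbb E\log\int\sqrt{f(o|A)f(o|A')}\,do.$$
The two Gaussian means are at squared distance $\gamma\|X^n-X'^n\|^2+4\lambda\sum_j\mathbf 1\{S_j\ne S'_j\}$. Now apply (2). ∎

**Theorem 2.** *Let $0<b<a$ and $0<\omega_0\le1$, and suppose that $I(X^n;Y_a|S^k)\le k\omega_0$. With $\Lambda=\log(e^2q/\omega_0)$,*
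$$F\big(b,(1-b/a)\Lambda\big)\le\max\{F(a,0),\psi(\omega_0)\}.$$

*Proof.* The I-MMSE relation [7] states that the derivative in $\gamma$ of $I(X;\sqrt\gamma X+N)$, for standard complex noise, is the minimum mean-square error of $X$. Applying it to each part of $O$, conditionally on the other part, gives
$$\partial_\gamma I(A;O)=\tfrac12\mathbb E\|X^n-X'^n\|^2,\qquad \partial_\lambda I(A;O)=2k\omega.$$
Both derivatives are continuous because $A$ is bounded. Also,
$$kF(\gamma,\lambda)=H(S^k)-I(A;O)+I(X^n;Y_\gamma|S^k).$$
The last term is continuously differentiable and nondecreasing in $\gamma$. In particular, it is at most $k\omega_0$ for $\gamma\le a$.

Set $\lambda(\gamma)=(1-\gamma/a)\Lambda$ and $\varphi(\gamma)=F(\gamma,\lambda(\gamma))$. For $b\le\gamma<a$, Lemma 1 yields
$$\begin{aligned}
\varphi'(\gamma)&\ge\frac{2\omega\Lambda}{a}-\frac1{2k}\mathbb E\|X^n-X'^n\|^2\\
&\ge\frac{2\omega\Lambda}a-\frac2\gamma\big[\psi(\omega)+\omega_0-\lambda(\gamma)\omega\big]
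=\frac2\gamma\big[\omega\Lambda-\psi(\omega)-\omega_0\big].
\end{aligned}$$
The last bracket equals $\omega\log(\omega/\omega_0)+\omega-\omega_0$. Wherever $\varphi>\psi(\omega_0)$, inequality (7) gives $\omega>\omega_0$, so the bracket is positive. Hence, if $\varphi(b)>\psi(\omega_0)$, then $\varphi$ increases on all of $[b,a]$, and $\varphi(b)\le\varphi(a)=F(a,0)$. ∎

### B. Converse of Theorem 1

The following lemma passes from Gaussian side information to known plaintext. Part (i) is the area theorem [11]. Part (ii) is a comparison with an erasure channel of the kind used in [12]. Appendix A contains the proofs.

**Lemma 2.** *Let $\Omega$ be any observation jointly distributed with $S^k$. Let $\mathcal I$ omit indices with probability $\sigma$, and take $\mathcal I$ and the noise in $V_\lambda$ independent of $(S^k,\Omega)$.*

*(i) The function $g(\sigma)=\frac1k\sum_jH(S_j|\Omega,S_{\mathcal I\setminus\{j\}})$ is nondecreasing, and $\frac1kH(S^k|\Omega,S_{\mathcal I})=\int_0^\sigma g$.*

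*(ii) If $\sigma=2Q(\sqrt{2\lambda})$, then $H(S^k|\Omega,S_{\mathcal I})\le H(S^k|\Omega,V_\lambda)$.*

*Proof of the upper bound in (6).* Take a reliable sequence of rate $(1-\delta)R_0$. Fano's inequality gives $F(a,0)\to0$. Moreover,
$$I(S^k;Y_a)+I(X^n;Y_a|S^k)=I(X^n;Y_a)\le nC.$$
For large $n$, therefore,
$$\frac1kI(X^n;Y_a|S^k)\le\frac{\delta H(S)}{1-\delta}+o(1)\le3\delta\log q.$$
So Theorem 2 applies to every $\omega_0\in[3\delta\log q,1]$.

Eve can simulate $Y_b$ by adding noise of covariance $I-bB^{-1}$ to $\sqrt b\,B^{-1/2}Z$. She then picks the most probable value of $S_j$ and outputs a perfect reproduction of it. Her error probability is at most her conditional entropy, because $1-\max_sp_s\le H(p)$ for every distribution $p$. Thus $D_n(\tau)\le d_{\max}g(\tau)$, where $g$ is formed with $\Omega=Y_b$.

Let $\tau_0=Q(\sqrt{2(1-\theta)\Lambda})$. For $\tau\le\tau_0$ and large $n$, Lemma 2 and Theorem 2 give
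$$\tau_0\,g(\tau)\le\int_{\tau_0}^{2\tau_0}g\le F\big(b,(1-\theta)\Lambda\big)\le\psi(\omega_0).$$
We obtain the explicit bound
$$D^*(\delta,\tau)\le d_{\max}\frac{\omega_0\Lambda}{\tau_0}\qquad\text{whenever }\tau\le\tau_0. \tag{8}$$

Choose $\omega_0=\alpha\epsilon L^{\kappa-1}$, where $\alpha\ge3\log q$ is a constant. If $\omega_0>1$, then $\epsilon^\theta L^\kappa>1/\alpha$, and the claim follows from $D^*\le d_{\max}$. Otherwise $\Lambda\le(2+\log q)L$, and (1) gives
$$\tau_0\ge c\,\omega_0^{1-\theta}L^{-1/2}=c\,(\alpha\epsilon)^{1-\theta},$$
with $c$ independent of $\alpha$. Fix $\alpha$ so that $c\,\alpha^{1-\theta_0}\ge1$. Then $\tau_0\ge\epsilon^{1-\theta}\ge\tau$, and the right side of (8) is at most $c_2\epsilon^\theta L^\kappa$. ∎

### C. Hybrid Coding and a Short Key

We need an input that is exactly Gaussian, so that no rate is lost, and that moves by a controlled amount when one source symbol changes. Fix a power $P\in[1/2,1)$ and write $C_P=M\log(1+aP)$. For an integer *level* $m\ge1$ and a unit vector $v\in\mathbb C^M$, set
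$$\ell_0=\lceil4/a\rceil,\qquad \ell=\ell_0m^2,\qquad p=\frac{2}{a\ell_0m}\le P.$$
Let $U$ consist of the independent variables
$$\Gamma_i\sim\mathcal{CN}(0,PI-pvv^\dagger),\qquad G_i(s)\sim\mathcal{CN}(0,p),$$
for $1\le i\le\ell$ and all source letters $s$. An *$(m,v)$-block* sends one source symbol $S$, independent of $U$, in $\ell$ channel uses as
$$X_i=\Gamma_i+vG_i(S). \tag{9}$$
These inputs are i.i.d. $\mathcal{CN}(0,PI)$. The squared distance between the inputs for $s_0$ and $s_1$ is
$$\xi(U)=\sum_i|G_i(s_0)-G_i(s_1)|^2,\qquad \mathbb E\,\xi(U)=2\ell p=\frac{4m}a.$$

**Lemma 3.** *Let $\eta_m=H(S|U,Y^\ell)$. Then*
$$\eta_m<2qe^{-m},\qquad I(U;Y^\ell)=\ell C_P-H(S)+\eta_m.$$

*Proof.* The identity follows from $I(U,S;Y^\ell)=\ell C_P$ and the chain rule. For the bound, $\log(1+x)\le\sqrt x$ gives
$$-\log P(s|u,y)\le\sum_{s'\ne s}\sqrt{P(s'|u,y)/P(s|u,y)}.$$
Take expectations and use (2). Each $|G_i(s)-G_i(s')|^2$ is exponential with mean $2p$, so
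$$\eta_m\le\sum_{s\ne s'}\sqrt{P_S(s)P_S(s')}\,(1+ap/2)^{-\ell}\le(q-1)e^{-m+1/2}.$$
The last step uses $\log(1+x)\ge x-x^2/2$ with $x=1/(\ell_0m)$. ∎

Alice does not know Eve's weakest direction, so she uses many directions. Let $\mathcal V_m$ be a $1/\sqrt m$-net of the unit sphere of $\mathbb C^M$ with
$$|\mathcal V_m|\le(1+2\sqrt m)^{2M}\le(9m)^M.$$
If $u$ is a unit eigenvector of $B$ for $b$, then $v^\dagger(B-bI)v=(v-u)^\dagger(B-bI)(v-u)$. Hence every $B\in\mathcal B$ has some $v\in\mathcal V_m$ with
$$v^\dagger Bv\le b+\beta/m. \tag{10}$$

**Lemma 4.** *There is a constant $\rho>0$ such that a uniform key $K$ of any rate below $\rho$ can be sent reliably to Bob, within the power constraint, with*
$$\sup_{B\in\mathcal B}\|P_{KZ^n}-P_KP_{Z^n}\|_{TV}\to0.$$

The proof, in Appendix B, adds up keys that are secure against different eavesdroppers. This idea comes from the study of compound wiretap channels [13].

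### D. Achievability of Theorem 1

**Construction.** Let $\bar m=\lceil\log(1/\delta)\rceil$. Choose $P$ with $C_P\ge(1-\delta/4)C$, and let $\zeta\in(0,e^{-\bar m}]$ be small. The $n$ channel uses are divided into segments of three kinds.

1. *Hybrid segments.* For each $m\le\bar m$ and $v\in\mathcal V_m$, one segment consists of
$$r_m=\Big\lfloor\frac{c_0n}{m^4|\mathcal V_m|}\Big\rfloor$$
$(m,v)$-blocks. Each block carries its own source symbol, which we call *protected*. The values of $U$ in the segment form a codeword, selected by a message of $r_m(I(U;Y^\ell)-\zeta)$ nats.
2. *A key segment.* It has $n_K=\lfloor n\delta/4\rfloor$ uses and runs the code of Lemma 4.
3. *An ordinary segment.* It takes the remaining $n_0$ uses and carries a Gaussian code of power $P$ and rate $C_P-\zeta$.

The protected symbols of each hybrid segment are binned into a hash of $r_m(\eta_m+\zeta)\le3qe^{-m}r_m$ nats. The hashes of level $\bar m$ are one-time padded with disjoint parts of the key. All hashes are sent in the ordinary segment. The unprotected symbols are compressed to $H(S)+\zeta$ nats each. Their description fills the messages of the hybrid segments and the rest of the ordinary message, with zeros appended if needed.

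We fix $c_0$ small enough, independently of $\delta$, that the following hold for large $n$.

- The hybrid segments occupy at most $2c_0\ell_0n\le n/4$ uses and contain at most $2c_0n\le k$ symbols. In particular, $n_0\ge n/2$.
- The hashes total at most $3qc_0n<nC_{1/2}/2$ nats, so they fit in the ordinary segment when $\zeta$ is small.
- The hashes of level $\bar m$ total at most $3qc_0n\delta$ nats, and $12qc_0<\rho$, so the key is long enough.

**Reliability.** By Lemma 3, the total message capacity exceeds the total length of the description and the hashes by
$$(n-n_K)C_P-kH(S)-O(\zeta n)\ \ge\ \tfrac12n\delta C-O(\zeta n).$$
The terms $\eta_m$ cancel here, so sending the hashes costs no rate. The excess is positive for small $\zeta$.

Draw the hybrid and ordinary codebooks i.i.d., and draw the bins uniformly. The protected symbols are independent of the hybrid messages, so each hybrid segment is a memoryless channel from $U$ to $Y^\ell$. By the random coding theorem, Bob recovers every message with vanishing error, whatever its distribution. He then removes the pads. Finally, he recovers the protected symbols from their hashes and the pairs $(U,Y^\ell)$, by the Slepian–Wolf theorem [15].

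By the law of large numbers, two further events have probability tending to one. The power constraint holds, and the codeword sent in each hybrid segment satisfies
$$\frac1{r_m}\sum_{j}\xi(U_j)\le\frac{4(m+1)}a. \tag{11}$$
Fix codebooks and bins for which all these failure probabilities vanish. This choice involves neither $B$ nor $\tau$. If the power constraint would fail, Alice sends zero. That changes Eve's distortion by $o(1)$, so we ignore it below.

**Eve's uncertainty within a segment.** For an observation $\Omega$, define
$$\chi(S_j|\Omega)=\mathbb E\min\{\mathbb P[S_j=s_0|\Omega],\ \mathbb P[S_j=s_1|\Omega]\}.$$
By (3), every estimate based on $\Omega$ has distortion at least $d_0\chi(S_j|\Omega)$.

Fix $B$, a level $m$, and a direction $v$ satisfying (10). Number the protected symbols of that segment $1,\dots,r$, where $r=r_m$. Let $\Omega$ consist of:

- all the other source symbols and Alice's private randomness;
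- Eve's outputs in this segment;
- for each $j\le r$, a label equal to $S_j$ if $S_j\notin\{s_0,s_1\}$, and blank otherwise.

The first item determines the codeword $U^r$. Given that item, the blocks are independent, and Eve's mean outputs for $s_0$ and $s_1$ in block $j$ are at squared distance $\xi(U_j)v^\dagger Bv$. Use (2), (10), (11) and the convexity of $x\mapsto Q(\sqrt x)$. Once (11) has probability at least $1/2$, we get
$$\frac1r\sum_{j\le r}\chi(S_j|\Omega)\ \ge\ \min_sP_S(s)\;Q\Big(\sqrt{2(\theta m+1+2\beta/a)}\Big)\ \ge\ \pi_m\triangleq\frac{c_3e^{-\theta m}}{\sqrt m}, \tag{12}$$
where the last step is (1). It remains to account for the hash $J$ of the segment.

*Case 1: $m=\bar m$.* Replace the joint law of the key and Eve's key-segment output by the product of its marginals. By Lemma 4, this changes the law of $(S^k,Z^n)$ by $o(1)$ in total variation. The padded hashes are now uniform and independent of the source and of the outputs of the key and hybrid segments. Given all the other source symbols, only block $j$ then carries information about $S_j$. By (12), Eve's average distortion on the segment is at least $d_0\pi_m-o(1)$, for every $\tau$.

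*Case 2: $m<\bar m$ and*
$$\tau\pi_m\ge6qe^{-m}. \tag{13}$$
Give Eve $(\Omega,J)$, from which she can simulate her outputs outside the segment. Restrict $\mathcal I$ to $\{1,\dots,r\}$. Given $\Omega$, the symbols $S_1,\dots,S_r$ are independent, and each is either known or confined to $\{s_0,s_1\}$. Since $h(x)\ge x$ on $[0,1/2]$, (12) and (13) give
$$H(S^r|\Omega,J,S_{\mathcal I})\ge\tau\sum_{j\le r}H(S_j|\Omega)-H(J)\ge r\big(\tau\pi_m-3qe^{-m}\big)\ge\frac{r\tau\pi_m}2.$$
By Lemma 2(i), the left side is at most $\tau\sum_{j\le r}H(S_j|\Omega,J,S_{\mathcal I\setminus\{j\}})$. Let $\bar\chi$ be the average over $j\le r$ of $\chi(S_j|\Omega,J,S_{\mathcal I\setminus\{j\}})$. Concavity of $h$ now gives $h(\bar\chi)\ge\pi_m/2$.

Because $h(x)\le x\log(e/x)\le2\sqrt x$, the inequality $h(x)\ge y>0$ implies $x\ge y/\log(4e/y^2)$. Therefore $\bar\chi\ge c\,\pi_m/m$.

The segment holds a fraction at least $c\,m^{-M-4}$ of the source symbols. In both cases, then,
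$$\liminf_nD_n(\tau)\ge c\,e^{-\theta m}m^{-M-11/2}. \tag{14}$$

**Choice of level.** For a constant $\alpha'>0$, let
$$m'=\big\lceil\log(1/\epsilon)+(\kappa-1)\log L+\alpha'\big\rceil\le(\kappa+\alpha')L,$$
and take $m=\min(m',\bar m)$. If $m=\bar m$, Case 1 applies. Otherwise $m'<\bar m$ forces $\epsilon>\delta$, so $\tau=\epsilon^{1-\theta}$ and
$$\tau\pi_me^{m}\ge\frac{c_3\,e^{(1-\theta_0)\alpha'}}{\sqrt{\kappa+\alpha'}}.$$
Since $\kappa$ is bounded on $\mathcal B$, a large enough $\alpha'$ ensures (13), and Case 2 applies.

Substitute $m\le m'$ into (14) and use $\theta(\kappa-1)=\kappa-3/2$. The result is the lower bound in (6). The level and direction were selected only in the analysis, so one code serves all $B$ and $\tau$. ∎

### Example: the operationally separate scheme

The scheme of [1] sends a confidential message of rate $R_s$ and a non-confidential message $M_p$ of rate $R_p$. Its rate region [1, Corollary 3] is
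$$R_s\le\log|I+a\Sigma|-\log|I+B\Sigma|,\qquad R_p\le C-\log|I+a\Sigma|,$$
for $0\preceq\Sigma\preceq I$. Lossless delivery requires $R_s+R_p\ge(1-\delta)C$, so $\log|I+B\Sigma|\le\delta C$. Since
$$\theta\log|I+a\Sigma|\le\log|I+b\Sigma|\le\log|I+B\Sigma|,$$
it follows that $R_s\le\delta C/\theta$. If $M_p$ is conceded to Eve, then
$$\sum_jH\big(S_j\,\big|\,M_p,(S_i)_{i\ne j}\big)\le H(S^k|M_p)\le nR_s+o(n).$$
On a fixed channel, her distortion at $\tau=0$ is then $O(\delta)$. Theorem 1 improves on this by the unbounded factor $\delta^{-(1-\theta)+o(1)}$.

## IV. MMF Main Results

### A. Fixed MMF Channel

For the fiber,
$$\theta=\frac{\mathrm{SNR}^e}{\mathrm{SNR}}\min_j\bar\phi_j,$$
and $\theta<1$ is exactly the condition of [1, Theorem 7]. Idle channel uses can always be added, so $D^*$ is nondecreasing in $\delta$. Write $D^*(0^+,\tau)$ for its limit at capacity.

**Corollary 1.** *If $\theta\ge1$, then $D^*(\delta,\tau)=0$. If $\theta<1$, then $D^*(0^+,\tau)>0$ exactly when $\tau>0$, and*
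$$\lim_{\delta\to0}\frac{\log D^*(\delta,0)}{\log\delta}=\theta,\qquad \lim_{\tau\to0}\frac{\log D^*(0^+,\tau)}{\log\tau}=\frac\theta{1-\theta}.$$

*Proof.* If $\theta\ge1$, Eve simulates Bob's output and runs his decoder. The remaining claims follow from (6). ∎

The exponents do not depend on the source distribution, the crosstalk, or Eve's other $M-1$ modes. The corollary also separates known plaintext from causal disclosure. When $\log|I+B|<C$, the causal bound of [1, Theorem 8] stays at or above
$$\Big(1-\frac{\log|I+B|}{C}\Big)\min_t\mathbb E[d(S,t)]>0$$
as the rate approaches $R_0$. If the future symbols are disclosed as well, no code retains positive distortion in this limit.

### B. Random MMF Channel

In the random model of [1], $\Psi^e$ and $\Phi$ are constant over a codeword and unknown to Alice. The normalization $\sum_j\bar\phi_j=M$ lets us take $\beta=M\,\mathrm{SNR}^e$ in Theorem 1.

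**Corollary 2.** *Fix $\theta_0<1$ and $0<\delta\le1/2$. One sequence of codes, chosen without knowledge of $\Psi^e$, $\Phi$ or $\tau$, satisfies*
$$\liminf_nD_n(\tau)\ge c\,L^{-2\kappa-M-4}\,D^*(\delta,\tau)$$
*for every $\tau$ and every realization with $\theta\le\theta_0$.*

Here $D^*$ is the optimum for a sender who knows the realization. On this set of realizations, channel state information at the transmitter cannot improve either exponent.

## V. Numerical Results

Consider the four-mode fiber of [1], with $\mathrm{SNR}=20$ dB and a ratio of $100$ between the largest and smallest entries of $\Phi$. Depending on the two intermediate entries, $\min_j\bar\phi_j$ lies between $4/301$ and $4/103$. The resulting exponents are as follows.

| $\mathrm{SNR}^e$ | Exponent of $\delta$ | Exponent of $\tau$ |
|---|---|---|
| 10 dB | 0.0013 to 0.0039 | 0.0013 to 0.0039 |
| 20 dB | 0.013 to 0.039 | 0.013 to 0.040 |
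| 30 dB | 0.13 to 0.39 | 0.15 to 0.63 |

At $\mathrm{SNR}^e=40$ dB, every realization has $\theta>1$ and zero distortion. Without MDL, the distortion would already be zero at 20 dB. The table describes asymptotic slopes only. For very small $\theta$, the logarithmic factors in (6) dominate at practical values of $\delta$ and $\tau$.

## VI. Conclusion

We have determined, up to polylogarithmic factors, the distortion that can be forced on an eavesdropper who taps the Gaussian channel (5) and knows a random part of a finite i.i.d. source. Her weakest mode, which decides whether any secrecy is possible, also sets the speed at which secrecy is lost as the rate approaches capacity and her knowledge of the plaintext becomes complete.

The powers of the logarithm in (6) do not match, and the exact function $D^*$ remains unknown. The converse also relies on the I-MMSE relation, so the corresponding exponents for discrete channels, including the binary symmetric broadcast channel, are open.

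## Appendix A: Proof of Lemma 2

(i) Give index $j$ its own omission probability $\sigma_j$. Then $H(S^k|\Omega,S_{\mathcal I})$ is affine in $\sigma_j$, with slope
$$H(S^k|\Omega,S_{\mathcal I\setminus\{j\}})-H(S^k|\Omega,S_{\mathcal I\setminus\{j\}},S_j)=H(S_j|\Omega,S_{\mathcal I\setminus\{j\}}).$$
It vanishes when every $\sigma_j$ is zero, so integrating along the diagonal gives the identity. Monotonicity holds because conditioning reduces entropy.

(ii) Consider first one symbol with an arbitrary nondegenerate prior $(p_s)$. Let $V$ be its Gaussian side observation, with conditional densities $f_s$. For $s$ in the support, put
$$w_s=\sum_{s'\ne s}\frac{p_{s'}}{1-p_s}\min\Big\{1,\frac{f_{s'}(V)}{f_s(V)}\Big\}\in[0,1].$$
By (2), $\mathbb E[w_s|S=s]=\sigma$. Concavity of the logarithm gives
$$-\log P(s|V)\ge\log\Big(1+w_s\frac{1-p_s}{p_s}\Big)\ge w_s\log\frac1{p_s}.$$
Hence $H(S|V)\ge\sigma H(S)$, that is, $I(S;V)\le(1-\sigma)H(S)$. This also holds trivially for a degenerate prior.

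Now replace the Gaussian side observations by erasure observations, one index at a time. At step $j$, let $\Omega_j$ comprise $\Omega$ and the current side observations of all the other indices. The Gaussian observation $V_j$ of $S_j$ lowers $H(S^k|\Omega_j)$ by $I(S_j;V_j|\Omega_j)$. The erasure observation lowers it by $(1-\sigma)H(S_j|\Omega_j)$, which is at least as much by the one-symbol bound. No replacement increases the conditional entropy. ∎

## Appendix B: Proof of Lemma 4

We use the strong secrecy theorem for the scalar Gaussian wiretap channel (see, e.g., [14]). For complex noise, unit power and SNRs $a>b'$, a uniform message of any rate below $\log\frac{1+a}{1+b'}$ can be sent reliably while its joint law with Eve's output approaches the product law in total variation.

Take $b'=a(1+\theta_0)/2$ and an integer $m_0$ with $\beta/m_0\le a(1-\theta_0)/2$. Divide the channel uses equally among the directions $v\in\mathcal V_{m_0}$. In the part assigned to $v$, send an independent uniform bit string $K_v$ with the scalar code, multiplied by $v$. This meets the power constraint in every mode. Bob decodes all the strings and forms $K=\bigoplus_vK_v$.

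By (10), every $B\in\mathcal B$ has a direction $v$ with $v^\dagger Bv\le b'$. Eve's output $Z_v$ in that part is a degraded version of the output for which the scalar code was designed. Therefore $\|P_{K_vZ_v}-P_{K_v}P_{Z_v}\|_{TV}\to0$, uniformly in $B$. The other strings and outputs are independent of $(K_v,Z_v)$, and given them $K$ is a fixed shift of $K_v$. The same bound thus holds for $(K,Z^n)$, and we may take
$$\rho=\frac1{|\mathcal V_{m_0}|}\log\frac{1+a}{1+b'}.\qquad∎$$

## References

[1] E. C. Song, E. Soljanin, P. Cuff, H. V. Poor, and K. Guan, "Rate-distortion-based physical layer secrecy with applications to multimode fiber," *IEEE Trans. Commun.*, vol. 62, pp. 1080–1090, 2014. arXiv:1304.4181.

[2] C. Schieler, E. C. Song, P. Cuff, and H. V. Poor, "Source-channel secrecy with causal disclosure," in *Proc. Allerton Conf.*, 2012. arXiv:1210.1549.

[3] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," *IEEE Trans. Inf. Theory*, vol. 60, pp. 7584–7605, 2014.

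[4] E. C. Song, P. Cuff, and H. V. Poor, "Joint source-channel secrecy using hybrid coding," arXiv:1504.05538, 2015.

[5] P. Cuff and L. Yu, "Differential privacy as a mutual information constraint," in *Proc. ACM CCS*, 2016.

[6] P. Minero, S. H. Lim, and Y.-H. Kim, "Hybrid coding: An interface for joint source-channel coding and network communication," arXiv:1306.0530, 2013.

[7] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[8] R. Bustin, R. F. Schaefer, H. V. Poor, and S. Shamai, "On the SNR-evolution of the MMSE function of codes for the Gaussian broadcast and wiretap channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[9] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Related Fields*, vol. 174, 2019.

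[10] J. Liu and I. Zadik, "A Bayesian proof of the Bernoulli theorem," arXiv:2608.11031, 2026.

[11] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[12] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, Springer, 2017.

[13] T. Liu, V. Prabhakaran, and S. Vishwanath, "The secrecy capacity of a class of parallel Gaussian compound wiretap channels," in *Proc. IEEE ISIT*, 2008.

[14] H. Tyagi and A. Vardy, "Explicit capacity-achieving coding scheme for the Gaussian wiretap channel," in *Proc. IEEE ISIT*, 2014.

[15] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
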